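# Recovering failure cascades from marginal edge-based Katz centralities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal centralities are often reported as time averages, with one number per node or edge. We ask how much of the history survives this averaging in the failure-aware temporal Katz model of Bergermann, Gravili, Simoncini and Stoll.

For cascades, in which an initially intact undirected network loses edges and none is repaired, nothing is lost. Given the intact network, the damping parameter $\alpha$ and the number $L$ of layers, the marginal edge centralities determine every layer. This holds for all admissible $\alpha$ and any number of simultaneous failures. It also holds for truncated centralities, provided the first block superdiagonal is kept. The layers are recovered one at a time by a strictly convex minimization. On unweighted networks, a smoothed version recovers the cascade exactly from data with Euclidean error up to $\alpha/(8L)$, which is the optimal order.

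The result does not survive time reversal. Repair-only histories on unweighted line graphs are determined, from the second layer on, whenever $\alpha$ is at most $1/4$ of its limiting value. The constant $1/4$ is sharp.

## 1. Introduction

Katz centrality [13] has been extended to time-evolving networks through products of resolvents and through block matrices [11, 10]. Such models assign a score to every entity at every time. The scores are commonly aggregated over time into marginal centralities [15].

Bergermann, Gravili, Simoncini and Stoll [5] recently proposed a failure-aware model for infrastructure networks. Its layers are line graphs, and consecutive layers are coupled by the difference of their adjacency matrices. For $N$ edges and $L$ layers, the model produces $NL$ scores, which are averaged into $N$ marginal edge centralities. It is natural to ask whether these $N$ numbers still tell us which edges failed, and when. The marginal of an edge mixes its own lifetime with those of the surrounding edges. Moreover, each averaged score depends on all later layers through a signed sum.

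The forward problem, computing Katz centralities on line graphs or after removals, is treated in [1, 2, 5]. Work in the opposite direction has addressed different questions. Cipolla, Durastante and Meini [7] use quadratic programming to find a small change of weights that produces a prescribed Katz vector, and [8] considers a dynamic version. These are design problems, in which the network need not be identifiable. Static networks have been reconstructed from pairwise random-walk similarities [12], and edge activities from time-resolved node activities [3]. Network archaeology estimates arrival orders under a random growth model [14, 6]. We are not aware of an earlier result that recovers a history exactly from one time-averaged centrality vector.

Our approach borrows an idea from Hele-Shaw flow, where the time integral of the pressure solves an obstacle problem that locates a moving boundary [9]. Here the time sum of the centralities serves as the obstacle.

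### 1.1. Contributions

Throughout, the intact network, the damping parameter and the number of layers are known.

- We prove that the marginal edge centralities of a cascade on an undirected network determine all its layers (Theorem 3.2). One map, which depends on neither the layer index nor $L$, extracts the layers in chronological order.
- The same map works for the truncated centralities of [5], however large the truncation error. The truncation length need not be known.
- We give an algorithm that is exact under perturbations of the data and needs only sparse matrix-vector products (Theorem 4.2). Its error tolerance does not deteriorate with $N$. In the Euclidean norm the tolerance is optimal up to a factor of 20, provided $L\ge5$ and some edge has two neighbors.
- We give a sharp sufficient condition for recovering repair-only histories (Proposition 5.1). Examples show that recovery can fail for mixed histories, directed networks and node-based centralities.

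### 1.2. Notation

Vectors are bold. Inequalities, absolute values and the positive part $(\cdot)_+$ act entrywise. The edge set is $\mathcal E=\{1,\dots,N\}$. For $S\subseteq\mathcal E$, we write $\mathbf 1_S$ for the indicator vector and $D_S=\operatorname{diag}(\mathbf 1_S)$. The spectral radius is $\rho(\cdot)$, and $\mathrm K(A)=(I-A)^{-1}$.

## 2. The failure-aware model and its marginals

### 2.1. Edge-based networks and their histories

Let $\widetilde A$ be the adjacency matrix of the line graph of the intact network. Unless stated otherwise, we only use that $\widetilde A$ is symmetric and nonnegative with zero diagonal, so weights are allowed. Edges without neighbors play no role and are discarded. For $c_\alpha\in(0,1)$, put
$$\alpha=\frac{c_\alpha}{\rho(\widetilde A)},\qquad A=\alpha\widetilde A,\qquad H=I-A,\qquad \mathbf x=\mathrm K(A)\mathbf 1 .$$
The eigenvalues of $H$ lie in $[1-c_\alpha,1+c_\alpha]$. Let $\delta$ be the smallest positive entry of $A$. Then $\delta\le c_\alpha<1$, and $\delta=\alpha$ for unweighted networks.

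If only the edges in $S$ are intact, the scaled adjacency matrix is $A_S=D_SAD_S$. Its static Katz vector is $\mathbf x^S=\mathrm K(A_S)\mathbf 1$. A *history* is a sequence $A_1,\dots,A_L$ of such matrices, with $L\ge2$. It is

- a *cascade* if $A=A_1\ge A_2\ge\dots\ge A_L$;
- a *restoration* if $A_1\le A_2\le\dots\le A_L=A$.

Any number of edges, including none, may change in one step. In both cases our scaling agrees with that of [5].

An intact edge whose neighbors have all failed has a zero row, just like a failed edge, and the model cannot tell the two apart. We therefore let $S_k$ be the set of indices of the nonzero rows of $A_k$. Then $A_k=A_{S_k}$, and
$$[A\mathbf 1_{S_k}]_i\ge\delta\qquad\text{for all } i\in S_k. \tag{2.1}$$
Recovering layer $k$ means recovering $S_k$. We abbreviate $\mathbf x_k=\mathbf x^{S_k}$.

### 2.2. Centralities and their truncation

Let $W_k=A_{k+1}-A_k$. The supra-adjacency matrix $\mathcal M_L$ of [5] has diagonal blocks $A_k$ and superdiagonal blocks $W_k$. The centralities $\mathbf c_1,\dots,\mathbf c_L$ are the blocks of $\mathrm K(\mathcal M_L)\mathbf 1$, so
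$$\mathbf c_L=\mathbf x_L,\qquad (I-A_k)\mathbf c_k=\mathbf 1+W_k\mathbf c_{k+1}\quad(k<L). \tag{2.2}$$
Since $(I-A_k)\mathbf x_{k+1}=\mathbf 1+W_k\mathbf x_{k+1}$, we obtain
$$\mathbf c_k-\mathbf x_k=\mathrm K(A_k)W_k\mathbf c_{k+1},\qquad \mathbf c_k-\mathbf x_{k+1}=\mathrm K(A_k)W_k(\mathbf c_{k+1}-\mathbf x_{k+1}). \tag{2.3}$$
In particular,
$$\mathbf c_k=\mathbf x_{k+1}\quad\text{if } k=L-1,\ \text{ or } W_k=0,\ \text{ or } W_{k+1}=0. \tag{2.4}$$

Let $\mathbf c_k^{(n)}$ be the centrality at time $k$ of the shortened history $A_1,\dots,A_n$. Since $\mathcal M_L$ is block triangular, this vector is obtained from $\mathbf c_k$ by discarding the block columns of $\mathrm K(\mathcal M_L)$ beyond $n$. We allow arbitrary *horizons* $n_k$ with $\min(k+1,L)\le n_k\le L$, and define
$$\mathbf m=\frac1L\sum_{k=1}^L\mathbf c_k^{(n_k)} .$$
If all $n_k=L$, then $\mathbf m$ is the marginal edge centrality KME of [5], which we call *exact*. The truncated update of length $h$ in [5] gives $n_k=\min(k+h+1,L)$. Finally, set
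$$\mathbf y_k=\mathbf c_k^{(n_k)}-\mathbf 1,\qquad \mathbf z_k=\sum_{j=k}^L\mathbf y_j,\qquad \mathbf z_{L+1}=\mathbf 0 .$$
The data provide $\mathbf z_1=L(\mathbf m-\mathbf 1)$.

## 3. Structural properties of cascades

Although $\mathbf y_k$ depends on all layers up to $n_k$, it satisfies sign conditions that involve only $S_k$ and $S_{k+1}$. We use the convention $S_{L+1}=S_L$.

**Lemma 3.1.** *For a cascade with arbitrary horizons, and $k=1,\dots,L$:*

1. *$\mathbf 0\le\mathbf y_k\le\mathbf x-\mathbf 1$, and $\mathbf y_k$ vanishes outside $S_k$;*
2. *$[H\mathbf y_k]_i=[A\mathbf 1_{S_{k+1}}]_i$ for $i\in S_{k+1}$;*
3. *$[H\mathbf y_k]_i\le0$ for $i\notin S_{k+1}$.*

*Proof.* Fix $n=n_k$ and write $\mathbf c_j$ for $\mathbf c_j^{(n)}$. We have $\mathrm K(A_j)\ge0$ and $W_j\le0$. By (2.3),
$$\mathbf 1\le\mathbf c_{j+1}\le\mathbf x_{j+1}\quad\Longrightarrow\quad \mathbf 1\le\mathbf x_{j+1}\le\mathbf c_j\le\mathbf x_j .$$
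Backward induction from $\mathbf c_n=\mathbf x_n$ gives $\mathbf 1\le\mathbf c_j\le\mathbf x_j\le\mathbf x$ for all $j\le n$. Since $\mathbf x_j$ equals 1 outside $S_j$, the first claim follows.

Consequently, $[H\mathbf y_k]_i=[(I-A_k)\mathbf y_k]_i$ for $i\in S_k$, while $[H\mathbf y_k]_i=-[A\mathbf y_k]_i\le0$ for $i\notin S_k$. For $k=L$, the identity $(I-A_L)\mathbf y_L=A_L\mathbf 1$ completes the proof.

For $k<L$ we have $k<n$, and (2.2) yields
$$(I-A_k)\mathbf y_k=A_{k+1}\mathbf 1+W_k(\mathbf c_{k+1}-\mathbf 1). \tag{3.1}$$
The vector $\mathbf c_{k+1}-\mathbf 1$ is nonnegative and vanishes outside $S_{k+1}$. The matrix $W_k$ vanishes on $S_{k+1}\times S_{k+1}$. Hence the last term of (3.1) is zero on $S_{k+1}$, which proves the second claim. On $S_k\setminus S_{k+1}$, the first term on the right is zero and the last is nonpositive, which proves the third. ∎

Define
$$\mathbf p_k=\mathbf z_k-A\mathbf y_k=\mathbf z_{k+1}+H\mathbf y_k .$$
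The vector $\mathbf z_{k+1}$ is nonnegative and vanishes outside $S_{k+1}$. Lemma 3.1 and (2.1) therefore give
$$\begin{aligned}
[\mathbf p_k]_i&=[\mathbf z_{k+1}+A\mathbf 1_{S_{k+1}}]_i\ge\delta && \text{for } i\in S_{k+1},\\
[\mathbf p_k]_i&\le0=[\mathbf z_{k+1}]_i&&\text{for } i\notin S_{k+1}.
\end{aligned}\tag{3.2}$$
So $\mathbf y_k$ reveals $S_{k+1}$, but the equations for $\mathbf y_k$ involve $S_{k+1}$. Convexity breaks this circle. For $\mathbf z\in\mathbb R^N$, let
$$\Pi(\mathbf z)=\operatorname*{arg\,min}_{\mathbf w\le\mathbf z}\ \Big\{\tfrac12\mathbf w^\top H\mathbf w+\mathbf 1^\top(\mathbf z-A\mathbf w)_+\Big\}. \tag{3.3}$$
The objective is strongly convex, so the minimizer exists and is unique. The map $\Pi$ depends only on $A$.

**Theorem 3.2.** *Let $A$ be as in Section 2.1, with any $c_\alpha\in(0,1)$. For every cascade, every choice of horizons, and $k=1,\dots,L$,*
$$\mathbf y_k=\Pi(\mathbf z_k),\qquad \mathbf z_{k+1}=\mathbf z_k-\mathbf y_k,\qquad S_{k+1}=\{i:[\mathbf z_k-A\mathbf y_k]_i>0\}.$$
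*Hence $A$, $L$ and $\mathbf m$ determine the cascade. Two distinct cascades of the same length have distinct marginal vectors, even if their horizons differ.*

*Proof.* Let $S=S_{k+1}$, and let $J$ be the objective in (3.3) for $\mathbf z=\mathbf z_k$. For all $\mathbf w$,
$$J(\mathbf w)\ge Q(\mathbf w):=\tfrac12\mathbf w^\top H\mathbf w+\mathbf 1_S^\top(\mathbf z_k-A\mathbf w).$$
By (3.2), equality holds at $\mathbf w=\mathbf y_k$. This point is feasible because $\mathbf z_{k+1}\ge\mathbf 0$. Since $A$ is symmetric,
$$Q(\mathbf w)=Q(\mathbf y_k)+(H\mathbf y_k-A\mathbf 1_S)^\top(\mathbf w-\mathbf y_k)+\tfrac12(\mathbf w-\mathbf y_k)^\top H(\mathbf w-\mathbf y_k).$$

Let $\mathbf w\le\mathbf z_k$. By Lemma 3.1, the vector $H\mathbf y_k-A\mathbf 1_S$ is zero on $S$ and nonpositive elsewhere. Outside $S$ we have $\mathbf y_k=\mathbf z_k$, so $\mathbf w-\mathbf y_k$ is nonpositive there too. The middle term is thus nonnegative, and $J(\mathbf w)>J(\mathbf y_k)$ unless $\mathbf w=\mathbf y_k$.

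This proves $\mathbf y_k=\Pi(\mathbf z_k)$. The formula for $S_{k+1}$ is (3.2). The recursion starts from $\mathbf z_1=L(\mathbf m-\mathbf 1)$ and uses nothing else but $A$. ∎

Thus $\mathbf z\mapsto\mathbf z-\Pi(\mathbf z)$ advances the history by one time step. Once the layers are known, (2.2) gives all $NL$ exact centralities. Truncated marginals therefore determine the untruncated ones.

**Example 3.3.** Let four pipes meet at one junction, so that the line graph is complete on four vertices. Take $\alpha=1/4$, $L=3$, $S_2=\{2,3,4\}$ and $S_3=\{3,4\}$. Then
$$\mathbf y_1=\tfrac1{15}(14,22,22,22)^\top,\qquad \mathbf y_2=\mathbf y_3=\tfrac13(0,0,1,1)^\top,\qquad \mathbf m=\tfrac1{45}(59,67,77,77)^\top .$$
The recursion of Theorem 3.2 gives
$$\mathbf p_1=\left(-\tfrac16,\tfrac12,\tfrac76,\tfrac76\right)^\top,\qquad \mathbf p_2=\left(-\tfrac16,-\tfrac16,\tfrac7{12},\tfrac7{12}\right)^\top,$$
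whose positive entries mark $S_2$ and $S_3$. Truncation with $h=0$ changes the data considerably, to $\mathbf m=\frac1{45}(45,60,70,70)^\top$. Then $\mathbf p_1=(-\frac34,\frac12,\frac76,\frac76)^\top$, the vector $\mathbf p_2$ is unchanged, and the same sets are recovered.

## 4. Computational strategies

Marginal centralities come from iterative solvers and are stored with finite precision. Running the recursion of Theorem 3.2 on inexact data could accumulate errors over $L$ steps. We now give a variant that avoids this.

### 4.1. A smoothed recovery algorithm

We use two observations. First, no entry of $\mathbf p_k$ lies in $(0,\delta)$, by (3.2). The positive part can therefore be smoothed inside this gap. Let $\psi$ be the convex function with $\psi(0)=0$ and
$$\psi'(t)=\min\{1,(3t/\delta-1)_+\}.$$
Its derivative is 0 for $t\le\delta/3$ and 1 for $t\ge2\delta/3$.

Second, Lemma 3.1 gives $H\mathbf z_{k+1}=H\mathbf z_k-A\mathbf 1_{S_{k+1}}$ on $S_{k+1}$. This update involves only the recovered set, so errors of the inner solver are not passed on.

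For $U\subseteq\mathcal E$ and $\mathbf r\in\mathbb R^N$, consider
$$\min\ \Phi(\mathbf v)=\tfrac12\mathbf v^\top H\mathbf v-\mathbf r^\top\mathbf v+\sum_{i\in U}\psi([\mathbf r+A\mathbf v]_i),\qquad \mathbf v\ge\mathbf 0,\quad \mathbf v=D_U\mathbf v. \tag{4.1}$$
The variable $\mathbf v$ plays the role of $\mathbf z_{k+1}$.

**Algorithm 4.1** (Recovery of a cascade).

Input: $A$, $L$, and an approximation $\widehat{\mathbf m}$ of $\mathbf m$. Output: $S_2,\dots,S_L$.

1. Set $\mathbf r=L\,H(\widehat{\mathbf m}-\mathbf 1)$ and $U=\mathcal E$.
2. For $k=1,\dots,L-1$, perform steps 3–5.
3. Compute $\mathbf v$ within Euclidean distance $\delta/8$ of the minimizer of (4.1).
4. Replace $U$ by $\{i\in U:[\mathbf r+A\mathbf v]_i>\delta/2\}$, and output it as $S_{k+1}$.
5. Replace $\mathbf r$ by $\mathbf r-A\mathbf 1_U$.

### 4.2. Accuracy and cost

**Theorem 4.2.** *Let $\mathbf m$ be the marginal vector of a cascade with arbitrary horizons, and put $\boldsymbol\eta=L(\widehat{\mathbf m}-\mathbf m)$. Suppose that at least one of the following holds:*
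$$\text{(a)}\quad \mathrm K(A)\,|H\boldsymbol\eta|\le\tfrac\delta3\mathbf 1,\qquad\qquad \text{(b)}\quad\|\boldsymbol\eta\|_2\le\tfrac\delta8 .$$
*Then Algorithm 4.1 returns $S_2,\dots,S_L$ exactly. In exact arithmetic, each execution of step 3 can be carried out with*
$$O\!\left(\sqrt\kappa\,\log\frac{\kappa NL}{\delta}\right)\ \text{products with } A,\qquad \kappa=\frac{2+3c_\alpha^2/\delta}{1-c_\alpha}.$$

*Sketch of the proof.* Every step sees the same perturbation $H\boldsymbol\eta$. Under (a), a comparison principle shows that it cannot close the gap in (3.2). Under (b), the same follows from an energy estimate. The cost is that of an accelerated projected gradient method. Appendix A contains the full proof.

For unweighted networks, $\kappa\le(2+3\rho(\widetilde A))/(1-c_\alpha)$. For bounded degrees, the cost per layer thus has the same square-root dependence on $1-c_\alpha$ as the standard bound for one conjugate gradient solve with $H$.

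**Remark 4.3.** Condition (a) permits errors in all entries at once. It holds if
$$\|\widehat{\mathbf m}-\mathbf m\|_\infty\le\frac{\delta}{3L\,(1+\|A\|_\infty)\,\|\mathbf x\|_\infty}.$$
For an unweighted regular line graph, the right-hand side is $\alpha(1-c_\alpha)/(3L(1+c_\alpha))$. Take a square grid on a torus with $c_\alpha=0.8$ and $L=768$. The bound then exceeds $6\cdot10^{-6}$. Marginals rounded to five decimal places determine the whole cascade, whatever the size of the grid.

**Example 4.4** (Optimality). Let $L\ge5$, and let $T=\{i,j\}$ with $A_{ij}=\delta$. Consider the cascades
$$(\mathcal E,T,T,T,\emptyset,\dots,\emptyset)\qquad\text{and}\qquad(\mathcal E,T,T,\emptyset,\emptyset,\dots,\emptyset).$$
By (2.4), their exact centralities agree except at $k=3$, where they are $\mathbf x^T$ and $\mathbf 1$. Here $\mathbf x^T$ is the static Katz vector of the set $T$, and $\mathbf x^T-\mathbf 1=\frac{\delta}{1-\delta}\mathbf 1_T$.

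The midpoint of the two marginal vectors is compatible with both cascades, with $\|\boldsymbol\eta\|_2=\delta/(\sqrt2(1-\delta))$. No method can tolerate errors of this size. If some edge has two neighbors, then $\sqrt2\,\delta\le\rho(A)<1$. This size is then less than $20\cdot\delta/8$, so (b) is optimal up to a factor of 20.

## 5. Limits of recovery

In this section all marginals are exact.

### 5.1. Restorations

A restoration is a cascade run backwards, so one might expect it to be determined as well. This is true only under a condition on the damping. The first layer must be excluded, since for $L=2$ it has no effect on the centralities by (2.4).

Call the pair $(A,L)$ *identifiable* if any two restorations of length $L$ with the same marginal vector have the same layers $A_2,\dots,A_L$.

**Proposition 5.1.**

1. *If $\|\mathbf x\|_\infty\le2$, then $(A,L)$ is identifiable for every $L$. This applies to all unweighted line graphs with $c_\alpha\le1/4$.*
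2. *For fixed $\widetilde A$ and $L$, identifiability fails for at most finitely many $c_\alpha$.*
3. *The constants $2$ and $1/4$ are sharp. For every $\varepsilon>0$, there is an unweighted line graph with $\|\mathbf x\|_\infty<2+\varepsilon$ for which $(A,4)$ is not identifiable. There is also one with $c_\alpha<1/4+\varepsilon$.*

The proof is given in Appendix B. It shows, for instance, that identifiability fails on every ring of pipes at $c_\alpha=2/3$.

### 5.2. Further examples

**Example 5.2** (Failures and repairs). Take any network, any $c_\alpha$, and any $T$ with $A_T\ne A$. By (2.4), the histories $(\mathcal E,T,T,\mathcal E)$ and $(\mathcal E,\mathcal E,\mathcal E,T)$ both have the marginal vector $\frac12(\mathbf x+\mathbf x^T)$. The second history is a cascade. The absence of repairs must therefore be known in advance.

**Example 5.3** (Directed networks). The symmetry of $A$ cannot be dropped from Theorem 3.2. Let
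$$A=\frac13\begin{bmatrix}E&0&0&F\\ I&0&0&0\\ 0&F&E&0\\ 0&0&I&0\end{bmatrix},\qquad E=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad F=\begin{bmatrix}1&1\\1&1\end{bmatrix}.$$
All vectors below are constant on the four blocks, and we list one value per block. The positive eigenvector $(2,1,2,1)$ shows that $\rho(A)=2/3$.

Take $L=3$. Keep blocks 1, 2 and 3 in the second layer, and only block 1 in the third. Then $\mathbf y_2=\mathbf y_3=(\frac12,0,0,0)$ and $W_1\mathbf y_2=\mathbf 0$. Identity (3.1) does not use symmetry and gives $H\mathbf y_1=(\frac13,\frac13,1,0)$. Since $H\mathbf y_2=(\frac13,-\frac16,0,0)$, we find $H\mathbf z_1=(1,0,1,0)$.

Exchanging blocks $1\leftrightarrow3$ and $2\leftrightarrow4$ leaves both $A$ and $H\mathbf z_1$ unchanged. It therefore produces a different cascade with the same marginal vector.

**Example 5.4** (Node-based centralities). The line graph representation also matters. Apply (2.2) to the node adjacency matrices of a ring with an even number of pipes. Let $L=2$, and remove every other pipe after the first layer. For both ways of doing so, every node has centrality $1/(1-\alpha)$ in both layers.

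## 6. Conclusions

For cascades on a known undirected network, the marginal edge centralities of the failure-aware model encode the complete sequence of layers. The encoding is unaffected by truncation and can be inverted stably by convex optimization. An operator who publishes these scores to a few decimal places may thus also be publishing the failure dates.

The guarantees here are theoretical, and we report no large-scale experiments. We leave open whether cascades are also determined in the standard temporal model with identity couplings, and which features of mixed histories remain recoverable.

## Appendix A. Proof of Theorem 4.2

**Step 1: The loop invariant.** Put $\boldsymbol\zeta=H\boldsymbol\eta$. We show that at the start of iteration $k$,
$$U=S_k\qquad\text{and}\qquad \mathbf r=H\mathbf z_k+\boldsymbol\zeta\ \text{ on } U .$$
This holds for $k=1$. If step 4 of the algorithm returns $S:=S_{k+1}$, then the second claim of Lemma 3.1 gives the invariant for $k+1$. It remains to show that $S$ is returned.

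We work in the space of vectors that vanish outside $U$. Define
$$\mathbf p(\mathbf v)=D_U(\mathbf r+A\mathbf v),\qquad \boldsymbol\sigma(\mathbf v)=\psi'(\mathbf p(\mathbf v)),$$
with $\psi'$ applied entrywise. The gradient of $\Phi$ in this space is
$$\mathbf g(\mathbf v)=\mathbf v-\mathbf p(\mathbf v)+D_UA\boldsymbol\sigma(\mathbf v).$$
A vector $\mathbf v\ge\mathbf 0$ solves (4.1) if and only if $\mathbf g(\mathbf v)\ge\mathbf 0$ and $\mathbf v^\top\mathbf g(\mathbf v)=0$. Equivalently, $\mathbf v=(\mathbf v-\mathbf g(\mathbf v))_+$.

Given $\mathbf v$, write $\mathbf d=\mathbf v-\mathbf z_{k+1}$ and $\mathbf q=\mathbf p(\mathbf v)-D_U\mathbf p_k$. Since $H\mathbf z_k+A\mathbf z_{k+1}=\mathbf p_k$, the invariant gives
$$\mathbf q=D_U(\boldsymbol\zeta+A\mathbf d). \tag{A.1}$$

**Step 2: Condition (a).** The map $\mathbf v\mapsto(\mathbf p(\mathbf v)-D_UA\mathbf 1_S)_+$ is a Euclidean contraction with constant $c_\alpha$. Let $\mathbf v^*$ be its fixed point, and take $\mathbf d$ and $\mathbf q$ at $\mathbf v^*$. By (3.2),
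$$\mathbf z_{k+1}=(D_U\mathbf p_k-D_UA\mathbf 1_S)_+ ,$$
and hence $|\mathbf d|\le|\mathbf q|$. Now (A.1) gives $|\mathbf q|\le|\boldsymbol\zeta|+A|\mathbf q|$. Since $\mathrm K(A)\ge0$,
$$|\mathbf q|\le\mathrm K(A)|\boldsymbol\zeta|\le\tfrac\delta3\mathbf 1 .$$
By (3.2), the entries of $\mathbf p(\mathbf v^*)$ are at least $2\delta/3$ on $S$ and at most $\delta/3$ on $U\setminus S$. Thus $\boldsymbol\sigma(\mathbf v^*)=\mathbf 1_S$. The fixed-point equation is then the optimality condition, so $\mathbf v^*$ is the minimizer of (4.1).

**Step 3: Condition (b).** Let $\mathbf v^*$ be the minimizer, and take $\mathbf d$ and $\mathbf q$ at $\mathbf v^*$. Put
$$\mathbf s=\boldsymbol\sigma(\mathbf v^*)-\mathbf 1_S,\qquad \mathbf g^*=\mathbf g(\mathbf v^*),\qquad \mathbf g^0=D_U(\mathbf z_{k+1}-\mathbf p_k+A\mathbf 1_S).$$
By (3.2), we have $\mathbf g^0\ge\mathbf 0$ and $\mathbf z_{k+1}^\top\mathbf g^0=0$. Therefore
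$$\mathbf d^\top(\mathbf g^*-\mathbf g^0)=-\mathbf z_{k+1}^\top\mathbf g^*-(\mathbf v^*)^\top\mathbf g^0\le0 .$$
By (A.1), $\mathbf g^*-\mathbf g^0=D_U(H\mathbf d-\boldsymbol\zeta+A\mathbf s)$. Completing the square, we get
$$\mathbf d^\top A\mathbf s\le\mathbf d^\top H\boldsymbol\eta-\mathbf d^\top H\mathbf d\le\tfrac14\boldsymbol\eta^\top H\boldsymbol\eta. \tag{A.2}$$

Next, $s_iq_i\ge\frac\delta3|s_i|$ for every $i$. Indeed, if $s_i>0$, then $i\notin S$, so $[\mathbf p_k]_i\le0$, while $[\mathbf p(\mathbf v^*)]_i>\delta/3$. If $s_i<0$, then $i\in S$, so $[\mathbf p_k]_i\ge\delta$, while $[\mathbf p(\mathbf v^*)]_i<2\delta/3$.

Summing over $i$ and using (A.1), (A.2) and the symmetry of $A$,
$$\tfrac\delta3\|\mathbf s\|_1\le\mathbf s^\top\boldsymbol\zeta+\mathbf s^\top A\mathbf d\le\|\boldsymbol\zeta\|_\infty\|\mathbf s\|_1+\tfrac14\boldsymbol\eta^\top H\boldsymbol\eta .$$
Since $\|H\|_2\le2$, condition (b) gives $\|\boldsymbol\zeta\|_\infty\le\delta/4$ and $\frac14\boldsymbol\eta^\top H\boldsymbol\eta\le\delta^2/128$. Hence $\|\mathbf s\|_1\le3\delta/32<3/32$. By the definition of $\psi'$,
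$$[\mathbf p(\mathbf v^*)]_i\ge\tfrac{2\delta}3-\tfrac\delta{32}\ \text{ on } S,\qquad [\mathbf p(\mathbf v^*)]_i\le\tfrac\delta3+\tfrac\delta{32}\ \text{ on } U\setminus S. \tag{A.3}$$

**Step 4: Rounding.** The bounds (A.3) hold under either condition. If $\|\mathbf v-\mathbf v^*\|_2\le\delta/8$, then $\|A(\mathbf v-\mathbf v^*)\|_\infty\le\delta/8$. The entries of $\mathbf r+A\mathbf v$ are then at least $49\delta/96$ on $S$ and at most $47\delta/96$ on $U\setminus S$. The algorithm therefore returns $S$.

**Step 5: Cost.** The function $\Phi$ is strongly convex with constant $\mu=1-c_\alpha$. Its gradient is Lipschitz with constant $\Lambda=2+3c_\alpha^2/\delta$, and $\kappa=\Lambda/\mu$. For such a function on a closed convex set, Nesterov's accelerated projected gradient method satisfies [4, Theorem 10.42]
$$\Phi(\mathbf v^t)-\Phi(\mathbf v^*)\le(1-\kappa^{-1/2})^t\Big(\Phi(\mathbf v^0)-\Phi(\mathbf v^*)+\tfrac\mu2\|\mathbf v^0-\mathbf v^*\|_2^2\Big).$$
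Each iteration needs two products with $A$, and the projection acts entrywise.

Take $\mathbf v^0=\mathbf 0$. Since $(\mathbf v^*)^\top\mathbf g(\mathbf v^*)=0$, we have $\Phi(\mathbf 0)-\Phi(\mathbf v^*)\le\frac\Lambda2\|\mathbf v^*\|_2^2$. Strong convexity then gives
$$\|\mathbf v^t-\mathbf v^*\|_2^2\le(\kappa+1)(1-\kappa^{-1/2})^t\|\mathbf v^*\|_2^2 .$$
The same orthogonality and $(\mathbf v^*)^\top A\boldsymbol\sigma(\mathbf v^*)\ge0$ give $(\mathbf v^*)^\top H\mathbf v^*\le\mathbf r^\top\mathbf v^*$. Hence $\|\mathbf v^*\|_2\le\|D_U\mathbf r\|_2/\mu$.

Finally, Lemma 3.1 gives $\|\mathbf z_k\|_2\le L\sqrt N/\mu$, and $\|\boldsymbol\zeta\|_\infty\le1$ under either condition. So $\|D_U\mathbf r\|_2\le3L\sqrt N/\mu$. As $1/\mu\le\kappa$, accuracy $\delta/8$ is reached after $O(\sqrt\kappa\log(\kappa NL/\delta))$ iterations. ∎

## Appendix B. Proof of Proposition 5.1

**Step 1: Identifiability.** In a restoration $W_k\ge0$. Backward induction from $\mathbf c_L=\mathbf x$ gives $\mathbf x_k\le\mathbf c_k\le\mathbf x$. Indeed, the lower bound follows from (2.3), and the upper bound from
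$$\mathbf c_k\le\mathrm K(A_k)\big(\mathbf 1+(A-A_k)\mathbf x\big)=\mathbf x .$$
For $k<L$, equation (2.2) reads $\mathbf y_k=A_k\mathbf c_k+W_k\mathbf c_{k+1}$. Hence $\mathbf y_k\ge A_{k+1}\mathbf 1$, and $\mathbf y_k$ vanishes outside $S_{k+1}$.

Let $2\le k<L$, and suppose that $A_j$ and $\mathbf c_j$ are known for all $j>k$. This is the case for $k=L-1$. Then we also know
$$\mathbf b=\mathbf z_1-\sum_{j>k}\mathbf y_j-A_{k+1}\mathbf c_{k+1}=\sum_{j<k}\mathbf y_j+A_k(\mathbf c_k-\mathbf c_{k+1}).$$
This vector vanishes outside $S_k$. Since $\mathbf y_{k-1}\ge A_k\mathbf 1$,
$$\mathbf b\ge A_k(\mathbf 1+\mathbf c_k-\mathbf c_{k+1}).$$
On $S_k$, the entries of $\mathbf c_k$ exceed 1, and those of $\mathbf c_{k+1}$ are at most $\|\mathbf x\|_\infty\le2$. So $\mathbf b$ is positive on $S_k$. Its support is therefore $S_k$, and (2.2) gives $\mathbf c_k$. Induction recovers $A_2,\dots,A_L$.

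Now let $\widetilde A$ be the unweighted line graph of a network with maximum degree $\Delta$. Its row sums are at most $2(\Delta-1)$. It contains a clique on $\Delta$ vertices, so $\rho(\widetilde A)\ge\Delta-1$. Thus $\|A\|_\infty\le2c_\alpha$, and $c_\alpha\le1/4$ implies $\|\mathbf x\|_\infty\le2$. This proves the first claim.

**Step 2: Exceptional parameters.** Fix two restorations that differ in a layer after the first. The difference of their marginal vectors is a rational function of $\alpha$. By Step 1, it is nonzero for small $\alpha>0$, so it has finitely many zeros. There are finitely many such pairs, which proves the second claim.

**Step 3: A pair of restorations with equal marginals.** Let $\widetilde A$ be unweighted, and let $T=\{i,j\}$ be two adjacent edges. By (2.2) and (2.4), the restorations $(\emptyset,T,T,\mathcal E)$ and $(\emptyset,\emptyset,T,\mathcal E)$ have the centralities
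$$(\mathbf x^T,\ \mathbf x^T,\ \mathbf x,\ \mathbf x)\qquad\text{and}\qquad(\mathbf 1,\ \mathbf 1+A_T\mathbf x,\ \mathbf x,\ \mathbf x).$$
Since $\mathbf x^T-\mathbf 1=\frac{\alpha}{1-\alpha}\mathbf 1_T$, their marginals agree if and only if
$$[\mathbf x]_i=[\mathbf x]_j=\frac2{1-\alpha}. \tag{B.1}$$

**Step 4: Sharpness of 2.** Let the line graph be $r$-regular with $r\ge2$, and take $c_\alpha=r/(2r-1)$. Then $\alpha=1/(2r-1)$, and every entry of $\mathbf x$ equals
$$\frac1{1-c_\alpha}=2+\frac1{r-1}=\frac2{1-\alpha}.$$
So (B.1) holds. Rings give $r=2$, and stars with $r+1$ edges give arbitrarily large $r$.

**Step 5: Sharpness of 1/4.** Fix $c\in(1/4,1)$. Let the network be the ball of radius $\Delta$ in the $\Delta$-regular tree, and let $i,j$ be two edges at its center. By symmetry, $[\mathbf x]_i=[\mathbf x]_j$.

The node adjacency matrix is $P+P^\top$, where $P$ is the parent-to-child matrix. The matrix $PP^\top$ is diagonal with entries at most $\Delta$, so $\|P+P^\top\|_2\le2\sqrt\Delta$. With $B$ the incidence matrix, $\widetilde A=B^\top B-2I$, and $BB^\top$ is the sum of the degree matrix and $P+P^\top$. Hence
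$$\Delta-1\le\rho(\widetilde A)\le\Delta-2+2\sqrt\Delta .$$
For $c_\alpha=c$ and $\Delta\to\infty$, it follows that $\alpha\to0$ and $(2\Delta-2)\alpha\to2c$.

For each $t<\Delta$, exactly $(2\Delta-2)^t$ walks of length $t$ in the line graph start at $i$. Therefore
$$\liminf_{\Delta\to\infty}\,(1-\alpha)[\mathbf x]_i\ge\sum_{t\ge0}(2c)^t>2 .$$
Fix $\Delta$ so large that $(1-\alpha)[\mathbf x]_i>2$ at $c_\alpha=c$. This quantity is continuous in $c_\alpha$ and tends to 1 as $c_\alpha\to0$. So (B.1) holds for some $c_\alpha<c$. Since $c>1/4$ was arbitrary, the third claim follows. ∎
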